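# No Kernel Bounds the Inverse Curvature of Variance Reduction in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for robust non-submodular maximization depend on the inverse curvature and the submodularity ratio. We ask which kernels keep these parameters nontrivial for Gaussian process variance reduction as the ground set is refined. In two or more dimensions, the inverse curvature tends to its trivial value $1$ for *every* continuous strictly positive definite kernel, every finite target set and every noise variance $\sigma^2>0$. The limiting submodularity ratio is $\Theta(\sigma^2)$ as $\sigma\to0$. Neither stationarity nor smoothness is assumed.

We also characterize submodularity on every compact path-connected domain. If it holds for one target measure at one noise level, then all Gram matrices are inverse M-matrices, a condition previously known to be sufficient. Consequently, integrated variance reduction is never submodular on fine grids in two or more dimensions. A Matérn kernel gives a submodular objective exactly when the dimension is one and the smoothness is at most $1/2$.

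## 1 Introduction

Sensor placement and batch Bayesian optimization both require choosing where to observe a Gaussian process $Z$. Given a set $M$ of target locations, a common objective is the *variance reduction*
$$
F_M(S)=\sum_{x\in M}\Big(\operatorname{Var}Z(x)-\operatorname{Var}\big(Z(x)\mid \text{noisy observations at }S\big)\Big).
$$
The set $S$ is chosen from a finite ground set $V$, typically a grid in a continuous domain. If up to $\tau$ of $k$ observations may fail, the problem becomes
$$
\max_{S\subseteq V,\ |S|\le k}\ \ \min_{E\subseteq S,\ |E|\le\tau}F_M(S\setminus E).
$$

For submodular objectives and small enough $\tau$, constant-factor algorithms are given in [2, 3]. Bogunovic, Zhao and Cevher [1] treat non-submodular objectives through several ratios, among them the submodularity ratio $\gamma$ and the inverse curvature $\check\alpha$. An early version of [1] bounded $\check\alpha$ for variance reduction, but the bound was withdrawn because of an error in its proof. A hand-built $3\times3$ covariance matrix in [1] has $\check\alpha=1$, so no nontrivial bound covers all kernels.

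The kernel, however, is the modeler's choice. We therefore ask: *for which kernels does the inverse curvature stay below one, and for which is variance reduction submodular?*

**Background and related work.** Submodularity of variance reduction is assumed in analyses of robust observation selection [4] and Bayesian optimization [5]. Das and Kempe [6] derive it from the absence of suppressor variables. Ma, Garnett and Schneider [7] prove it for Gaussian fields on finite graphs, and relate these fields to nonnegative conditional covariances. Friedland and Gaubert [8] prove related trace inequalities for M-matrices. These works give sufficient conditions for submodularity.

El Halabi and Jegelka [9] bound both curvatures for $M=V$ in terms of the spectrum of the Gram matrix. They also show that support selection on a fixed finite dictionary has $\check\alpha<1$ almost surely for random data. Neither result is uniform under refinement of the ground set. Uniform lower bounds on $\gamma$ in terms of the noise level follow from the arguments of [10, 11].

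Our question is also connected to the signs of kriging and quadrature weights, studied in [12, 13]. We are not aware of an earlier converse to the graph condition, or of a negative result on these ratios that applies to all kernels.

**Main contributions:**

- In dimension $d\ge2$, we show that the worst-case inverse curvature is $1$ for every kernel and every finite target set. We also determine the order of the worst-case submodularity ratio (Theorem 1).
- On any compact path-connected domain, we characterize the kernels with submodular variance reduction. The answer depends on neither the target locations nor the noise level (Theorem 2).
- We apply these results to support selection over continuous dictionaries and to Matérn kernels.

## 2 Preliminaries

**Setting.** A *domain* $\mathcal X$ is a compact path-connected metric space with more than one point. A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior. For $d\ge2$, a convex body stays connected when finitely many points are removed.

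A *kernel* $K$ on $\mathcal X$ is always continuous and strictly positive definite. We write $K_T$ for its Gram matrix on a finite set $T$, and $K_{\max}=\max_xK(x,x)$. Let $Z$ be the centered Gaussian process with covariance $K$, and let $\mathcal H$ be its closed linear span in $L^2$. We identify $x\in\mathcal X$ with $Z(x)\in\mathcal H$.

A noisy observation adds independent Gaussian noise of variance $\sigma^2>0$. A *design* consists of a finite list of noisy observations, with repetitions allowed, and a finite set of exact observations. A set $S$ stands for one noisy observation at each of its points, and $\bar S$ for exact observation of those points.

Let $C_A$ be the posterior covariance given the design $A$. Then $C_A(y,y)>0$ unless $y$ is observed exactly. A further observation at $z$ with noise variance $\epsilon$ changes $C=C_A$ into
$$
C'(Y,Y')=C(Y,Y')-\frac{C(Y,z)\,C(z,Y')}{\epsilon+C(z,z)}. \tag{1}
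$$
Repeating a noisy observation $r$ times corresponds to $\epsilon=\sigma^2/r$.

**Definition 1 (Targets).** A *target* is a finite, compactly supported Borel measure $\mu$ on $\mathcal H$ with $\mu(\mathcal H\setminus\{0\})>0$. It is *spatial* if it is carried by $\mathcal X$. Its variance reduction is
$$
F(A)=\int\big(\operatorname{Var}Y-C_A(Y,Y)\big)\,d\mu(Y).
$$

Counting measure on $M$ gives $F_M$. By "the target $Y$" we mean the point mass at $Y$. By (1), the gain from one more noisy observation is
$$
F(y\mid A)=\frac{H_A(y,y)}{\sigma^2+C_A(y,y)},\qquad H_A(y,z):=\int C_A(Y,y)\,C_A(Y,z)\,d\mu(Y). \tag{2}
$$

**Set function ratios.**

**Definition 2 (Submodularity ratio [10] and inverse curvature [1]).** For finite $V\subset\mathcal X$, let $\gamma(V)$ be the largest and $\check\alpha(V)$ the smallest number in $[0,1]$ such that
$$
\sum_{z\in\Omega}F(z\mid S)\ge\gamma\,F(\Omega\mid S),\qquad F(y\mid S)\ge(1-\check\alpha)\,F(y\mid S\cup\Omega) \tag{3}
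$$
for all disjoint $S,\Omega\subseteq V$ and all $y\in V\setminus(S\cup\Omega)$. Put
$$
\gamma^*=\inf_V\gamma(V),\qquad \check\alpha^*=\sup_V\check\alpha(V).
$$
We call $F$ *submodular* if $\check\alpha^*=0$.

Call $V$ *$\delta$-dense* if every point of $\mathcal X$ is within distance $\delta$ of it. The worst-case ratios govern all fine ground sets, including regular grids.

**Lemma 1.**

1. *For every design $A$, there are finite sets $S_j$ with $C_{S_j}\to C_A$ pointwise.*
2. *With constants $\gamma^*$ and $\check\alpha^*$, the inequalities (3) hold for every design $S$, every list $\Omega$ of noisy observations and every point $y$.*
3. *If $V_j$ is $\delta_j$-dense and $\delta_j\to0$, then $\gamma(V_j)\to\gamma^*$ and $\check\alpha(V_j)\to\check\alpha^*$.*

**Remark 1.** The curvature and superadditivity ratio of [1] degenerate on fine grids even when $F$ is submodular, because $F(V)$ is bounded while $\sum_{y\in V}F(y)$ is not. We therefore study the two ratios in (3), which measure the failure of diminishing returns.

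**Known bounds.** We call $K$ *attractive* if $K_T^{-1}$ has nonpositive off-diagonal entries for every finite $T$, that is, if all its Gram matrices are inverse M-matrices. The next lemma states facts from [10, 11] and [7, 8] in our setting.

**Lemma 2.** *For every target, $\gamma^*\ge\sigma^2/(\sigma^2+K_{\max})$. If $K$ is attractive, then $F$ is submodular for every spatial target.*

## 3 Kernels and their Ratios

Proofs not given in this section appear in Appendix C.

### 3.1 Finite target sets

**Intermediate results.** In the example of [1], a useless observation becomes useful once a second one is made. On a domain, this happens whenever a posterior covariance changes sign.

**Lemma 3.** *If $C_A(Y,\cdot)$ takes both signs on $\mathcal X$ for some design $A$, then the target $Y$ has $\check\alpha(V)=1$ on some finite $V$.*

We will show that a sign change is unavoidable in two dimensions. Without one, we could jump from any point into any finite set without increasing the expected "distance" to any member of that set. The key lemma excludes this for every continuous notion of distance, symmetric or not.

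**Lemma 4.** *Let $D\subset\mathbb R^2$ be the closed unit disc. Let $R_s(y)\ge0$ be jointly continuous on $D\times D$ and vanish exactly when $y=s$. Then there are a nonempty finite $S\subset D$ and a point $y\in D\setminus S$ for which no probability vector $\omega$ on $S$ satisfies*
$$
\sum_{z\in S}\omega_zR_s(z)\le R_s(y)\qquad\text{for all }s\in S. \tag{4}
$$

The proof is motivated by the classical fact that planar Brownian motion does not hit a given point. We build a Markov chain from (4) and bound its lifetime in two incompatible ways.

*Proof.* Suppose that $\omega$ always exists, and scale $R$ so that $R\le1$.

*Step 1: many separated points.* By compactness, choose $t>0$ such that $R_s(y)<t$ implies $|y-s|\le1/2$. Then choose a finite $N\subset D$ with $\min_{s\in N}R_s\le t/2$ on $D$. Define
$$
\Theta(y)=(R_s(y))_{s\in N},\qquad \Phi(y)=\frac{\sum_{s\in N}(t-R_s(y))_+\,s}{\sum_{s\in N}(t-R_s(y))_+}.
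$$
The denominator is at least $t/2$, so $|\Phi(y)-\Phi(z)|\le L\|\Theta(y)-\Theta(z)\|_2$ for some $L$.

We also have $|\Phi(y)-y|\le1/2$. For $|p|\le1/2$, the map $y\mapsto p+y-\Phi(y)$ therefore sends $D$ into itself. Brouwer's fixed point theorem gives $p\in\Phi(D)$. Thus $\Phi(D)$ has positive area.

Every point of $D\setminus N$ has a compact neighborhood $B\subset D\setminus N$ with
$$
\max_{s,y\in B}R_s(y)\le\frac\rho2,\qquad\text{where }\rho:=\min_{s\in B,\ z\in N}R_s(z)>0. \tag{5}
$$
Countably many such sets cover $D\setminus N$. Fix one for which $\Phi(B)$ has positive area.

For $\epsilon>0$, let $T\subset B$ be a maximal set whose $\Theta$-images are pairwise at distance at least $\epsilon$. It is finite, and the discs of radius $L\epsilon$ around $\Phi(T)$ cover $\Phi(B)$. Hence $|T|\ge c\,\epsilon^{-2}$, with $c>0$ independent of $\epsilon$.

*Step 2: the chain is absorbed quickly.* Define a Markov chain $(X_n)$ on $T\cup N$, started at a point of $T$. States in $N$ are absorbing. From $y\in T$, the chain jumps according to a vector $\omega$ satisfying (4) for $S=(T\cup N)\setminus\{y\}$. Let $\zeta$ be the absorption time.

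For $s\in N$, the process $W_n=1-R_s(X_n)$ is a submartingale with values in $[0,1]$. Therefore
$$
\mathbb E(W_{n+1}-W_n)^2\le\mathbb EW_{n+1}^2-\mathbb EW_n^2.
$$
Summing over $n$ and over $s\in N$ gives
$$
\sum_n\mathbb E\|\Theta(X_{n+1})-\Theta(X_n)\|_2^2\le|N|.
$$
Each step inside $T$ moves $\Theta$ by at least $\epsilon$, so
$$
\mathbb E\zeta\le1+|N|\,\epsilon^{-2}\le1+|N||T|/c. \tag{6}
$$
In particular, absorption is almost sure from every starting point.

*Step 3: the chain returns often.* For $s\in T$, the process $R_s(X_n)$ is a supermartingale until the chain reaches $s$. Optional stopping gives
$$
\mathbb P_y(\text{absorption before visiting }s)\le R_s(y)/\rho\qquad(y\in T\cup N). \tag{7}
$$
By (5), each $s\in T$ is thus visited with probability at least $1/2$.

Fix $\eta>0$, and choose $\delta>0$ such that $|s-s'|\le\delta$ implies $\|R_s-R_{s'}\|_\infty\le\eta$. All but at most $n_\delta$ points $s\in T$ have another point $s'\in T$ within distance $\delta$. Here $n_\delta$ is independent of $\epsilon$, because the exceptional points are $\delta$-separated in $D$. For a non-exceptional $s$, (4) gives
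$$
\mathbb E_sR_s(X_1)\le\mathbb E_sR_{s'}(X_1)+\eta\le R_{s'}(s)+\eta\le2\eta.
$$
By (7), the chain leaving $s$ fails to return with probability at most $2\eta/\rho$. The expected number of visits to $s$ is therefore at least $\frac12\cdot\frac{\rho}{2\eta}$, and
$$
\mathbb E\zeta\ge(|T|-n_\delta)\,\frac{\rho}{4\eta}.
$$
Combine this with (6), divide by $|T|$, and let $\epsilon\to0$. We obtain $\rho/(4\eta)\le|N|/c$, which is false for small $\eta$. ∎

A maximum principle from potential theory [14] turns Lemma 4 into the required sign change.

**Lemma 5.** *Let $\mathcal X$ be a convex body in dimension $d\ge2$, and let $Y\in\mathcal H$ be nonzero. For some finite $S$, the function $C_{\bar S}(Y,\cdot)$ takes both signs.*

**Main result.** At a zero between the two signs, both inequalities in (3) degenerate.

**Theorem 1.** *Let $K$ be any kernel on a convex body in dimension $d\ge2$. Let the target be a nonempty finite set $M\subset\mathcal X$ or a single nonzero $Y\in\mathcal H$. There is $v>0$, depending only on the kernel and the target, such that for every $\sigma^2>0$,*
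$$
\check\alpha^*=1\qquad\text{and}\qquad\frac{\sigma^2}{\sigma^2+K_{\max}}\ \le\ \gamma^*\ \le\ \frac{\sigma^2}{\sigma^2+v}.
$$
*For a single $Y$, and in particular for $|M|=1$, some finite ground set has $\check\alpha(V)=1$.*

**Interpretation.** By Lemma 1, the inverse curvature tends to $1$ along every sequence of increasingly fine grids. A grid-independent bound on it therefore cannot be obtained by restricting the kernel, moving the targets or increasing the noise. The general lower bound on $\gamma^*$ has the correct order for each individual kernel and each finite target set.

Neither assumption on $K$ can be dropped. The discontinuous kernel $\mathbf 1\{x=y\}$ gives a modular $F_M$. On a square, the degenerate kernel $e^{-|x_1-y_1|}$ gives a submodular $F_M$, by Lemma 1 and Proposition 1 below.

### 3.2 Arbitrary targets

**Intermediate results.** For a diffuse target such as Lebesgue measure, the gain (2) need not vanish anywhere. Averaging might then cancel the violations of submodularity at individual target points. The next lemma shows that it cannot. Its proof compares observing a point once with observing it twice.

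**Lemma 6.** *On any domain, if $F$ is submodular for some target, then $C_A(x,y)\ge0$ for all designs $A$ and all $x,y\in\mathcal X$.*

**Main result.**

**Theorem 2.** *For a kernel $K$ on any domain and a fixed $\sigma^2>0$, the following are equivalent.*

- *(a) $K$ is attractive.*
- *(b) $F$ is submodular for every spatial target.*
- *(c) $F$ is submodular for at least one target.*
- *(d) $\check\alpha(V)<1$ for every one-point target $x\in\mathcal X$ and every finite $V$.*

**Interpretation.** Condition (a) does not involve $\sigma$, so submodularity at one noise level implies it at all of them. The equivalence of (b) and (d) is a zero–one law: the largest inverse curvature over target points and ground sets is either $0$ or $1$.

Combining the two theorems gives a statement that is uniform in the target.

**Corollary 1.** *For every kernel on a convex body in dimension $d\ge2$ and every $\sigma^2>0$, there is $\delta>0$ such that $F$ fails to be submodular on every $\delta$-dense ground set $V$, for every spatial target. This includes $F_M$ for every nonempty finite $M$, and in particular for $M=V$.*

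## 4 Applications

### 4.1 Support Selection with Continuous Dictionaries

Let $(\varphi_x)_{x\in\mathcal X}$ be linearly independent atoms in a real Hilbert space, depending continuously on a parameter in a convex body of dimension at least two. Translates of a Gaussian bump in an image are an example. For a signal $b$, ridge-regularized support selection has the objective
$$
f(S)=\max_{a\in\mathbb R^S}\Big\{\|b\|^2-\Big\|b-\sum_{s\in S}a_s\varphi_s\Big\|^2-\sigma^2\|a\|^2\Big\}.
$$

**Corollary 2.** *Unless $b$ is orthogonal to every atom, $f$ has inverse curvature $1$ on some finite subdictionary, and $\gamma^*=\Theta(\sigma^2)$ as $\sigma\to0$.*

**Remark 2.** In the best linear predictor of $Y$ from exact observations on $S\cup\{y\}$, the weight of $y$ is $C_{\bar S}(Y,y)/C_{\bar S}(y,y)$. By Lemma 5, in dimension $d\ge2$ every kernel and every nonzero $Y$ admit a design with a negative weight. This applies to kriging, where $Y=Z(x)$, and to Bayesian quadrature, where $Y$ is an integral of $Z$.

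### 4.2 Matérn Kernels in Robust Batch Bayesian Optimization

Corollary 1 settles dimension $d\ge2$. On the line, the answer depends on the smoothness.

**Proposition 1.** *Consider a Matérn kernel on a compact interval, with any spatial target and any $\sigma^2>0$. Then $F$ is submodular if and only if the smoothness is at most $1/2$. For larger smoothness, some one-point target has $\check\alpha(V)=1$ on a finite ground set.*

For smoothness at most $1/2$ on the line, the robust guarantees of [2, 3] thus apply on every ground set. The Matérn-$3/2$ kernel used in the experiments of [1] is not attractive in any dimension.

## 5 Conclusion

In two or more dimensions, no kernel keeps the inverse curvature of a finite target set away from one, and no kernel makes variance reduction submodular for any target. On general domains, the known M-matrix condition is necessary as well as sufficient.

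These results concern the ratios and do not imply that the optimization problem is hard to approximate. They give no explicit value for the grid spacing $\delta$, which depends on the kernel. For diffuse targets in dimension $d\ge2$ we prove $\check\alpha^*>0$, and leave its exact value open.

# Appendix

## A Organization of the Appendix

Appendix B proves the preliminary lemmas, Appendix C the main results, and Appendix D the applications.

## B Proofs from Section 2

### B.1 Proof of Lemma 1

For a noisy list $(y_1,\dots,y_n)$, the matrix $(K(y_i,y_j))+\sigma^2I$ is invertible. Hence the posterior covariance and $F$ are continuous functions of the list on $\mathcal X^n$. Since $\mathcal X$ has no isolated points, every list is a limit of lists of distinct points.

An exact observation is the limit of $r$ repetitions as $r\to\infty$. Indeed, the repetitions amount to one observation with noise variance $\sigma^2/r$, and the covariance matrix of the observations remains invertible in the limit.

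These two approximations prove part 1. Applied to $S$, $\Omega$ and $y$ simultaneously, they prove part 2. For part 3, a strict violation of either inequality in (3) survives small movements of the points, so it occurs in $V_j$ for all large $j$. ∎

### B.2 Proof of Lemma 2

Fix $Y$, and let $g=(C_S(Y,z))_{z\in\Omega}$. The joint gain of $\Omega$ is
$$
g^\top\big(\sigma^2I+C_S(\Omega,\Omega)\big)^{-1}g\le\|g\|^2/\sigma^2.
$$
The individual gains sum to at least $\|g\|^2/(\sigma^2+K_{\max})$. Integrating over $Y$ proves the first claim.

Now let $K$ be attractive, let $x\in\mathcal X$, and put $T=V\cup\{x\}$. For $\lambda\in[0,\infty)^T$, define $G(\lambda)=(K_T^{-1}+\operatorname{diag}\lambda)^{-1}$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence
$$
\partial_i\partial_jG_{xx}=2G_{xi}G_{ij}G_{jx}\ge0.
$$
It follows that $C_S(x,x)=G(\sigma^{-2}\mathbf 1_S)_{xx}$ is supermodular in $S\subseteq V$. Integrating over $x$ proves the second claim. ∎

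## C Proofs of the Main Results (Section 3)

We write $S+z$ for the addition of one point or observation.

### C.1 Proof of Lemma 3

By Lemma 1, there is a set $S$ for which $g=C_S(Y,\cdot)$ takes both signs. By connectedness, $\{g>0\}$ has a boundary point $y$, and $g(y)=0$.

If $y\in S$, then (1) shows that $g(y)$ is a positive multiple of $C_{S\setminus\{y\}}(Y,y)$. The latter is thus zero, and removing $y$ from $S$ leaves $g$ unchanged. So we may assume $y\notin S$.

Choose $z\notin S$ near $y$ with $g(z)>0$ and $C_S(y,z)>0$. By (1), $C_{S+z}(Y,y)\ne0$. Therefore $F(y\mid S)=0<F(y\mid S+z)$, and $V=S\cup\{y,z\}$ has $\check\alpha(V)=1$. ∎

### C.2 Proof of Lemma 5

Write $g_S=C_{\bar S}(Y,\cdot)$, and suppose that no $g_S$ takes both signs.

By strict positive definiteness, $Y$ has at most one representation as a finite linear combination of values of $Z$. We can therefore choose a closed two-dimensional disc $D\subset\mathcal X$ such that $Y$ is not a finite combination of values on $D$. For finite $S\subset D$, the residual of $Y$ given $\bar S$ is then a nonzero element of $\mathcal H$. So $g_S\not\equiv0$, and $g_S$ has a well-defined sign.

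*Step 1: after replacing $Y$ by $-Y$ if necessary, $g_S>0$ off $S$ for every finite $S\subset D$.*

Suppose that $g_S$ has a zero outside $S$. Since $\mathcal X\setminus S$ is connected, some such zero $y$ is a limit of points $z$ with $g_S(z)\ne0$. For these $z$ near $y$,
$$
g_{S+z}(y)=-g_S(z)\,\frac{C_{\bar S}(z,y)}{C_{\bar S}(z,z)}
$$
has the sign opposite to that of $g_S$. But $g_{S+z}\to g_S$ pointwise as $z\to y$. So some $g_{S+z}$ takes both signs, a contradiction. Thus $g_S$ has no zero outside $S$.

Normalize so that $g_\emptyset>0$, and suppose inductively that $g_S>0$ off $S$. By (1), the sign of $g_{S+z}$ is locally constant in $z\in D\setminus S$, and hence constant. If it were negative, distinct $y,z\in D\setminus S$ would satisfy
$$
0<g_S(y)\,C_{\bar S}(z,z)<g_S(z)\,C_{\bar S}(y,z),\qquad 0<g_S(z)\,C_{\bar S}(y,y)<g_S(y)\,C_{\bar S}(y,z).
$$
The product of these inequalities contradicts Cauchy–Schwarz. This completes the induction.

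*Step 2: a maximum principle.* This step is a finite form of Ninomiya's passage from the equilibrium principle to Frostman's maximum principle [14].

Put $h=g_\emptyset$ and $\tilde K(y,s)=K(y,s)/(h(y)h(s))$. For nonempty finite $S\subset D$ and $a\in\mathbb R^S$, let $U^a=\sum_sa_s\tilde K(\cdot,s)$. The conditioning formula reads
$$
g_S/h=1-U^w,\qquad w=\tilde K_S^{-1}\mathbf 1. \tag{8}
$$
We claim that for every nonzero $a\ge0$ and every $y\in D\setminus S$,
$$
U^a(y)\le\max_{z\in S}U^a(z). \tag{9}
$$

Take a counterexample with $|S|$ minimal. The right side of (9) is positive, because $a^\top\tilde K_Sa>0$, so we may scale it to $1$. The polyhedron $\{a\ge0:\tilde K_Sa\le\mathbf 1\}$ is bounded, since its points satisfy $a^\top\tilde K_Sa\le\mathbf 1^\top a$. Hence one of its vertices $a$ has $U^a(y)>1$.

Every coordinate of this vertex is positive, as otherwise its support would be a smaller counterexample. The other $|S|$ constraints must then be tight, so $a=w$. Now (8) gives $g_S(y)<0$, contrary to Step 1. This proves (9).

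*Step 3: reduction to Lemma 4.* Fix a nonempty finite $S\subset D$ and $y\in D\setminus S$. Apply the minimax theorem to the matrix $\big(\tilde K(z,s)-\tilde K(y,s)\big)_{z,s\in S}$. By (9), there is a probability vector $\omega$ on $S$ with
$$
\sum_{z\in S}\omega_z\tilde K(z,s)\ge\tilde K(y,s)\qquad\text{for all }s\in S.
$$
This is (4) for the function
$$
R_s(y):=\tilde K(s,s)-\tilde K(y,s)=\tilde K(s,s)\,g_{\{s\}}(y)/h(y).
$$
This function is jointly continuous and vanishes for $y=s$. By Step 1, it is positive otherwise. We have contradicted Lemma 4. ∎

### C.3 Proof of Theorem 1

The lower bound on $\gamma^*$ is in Lemma 2. The last assertion follows from Lemmas 3 and 5.

For a single target $Y$, let $A=\bar S$ be the design from Lemma 5.

For a finite set $M$, fix $x\in M$ and put $Y=Z(x)$. Condition on exact observation of $M\setminus\{x\}$. The posterior covariance is a kernel on the intersection of $\mathcal X$ with a small closed ball around $x$, which is again a convex body. Apply Lemma 5 to this kernel and the target $x$. Let $A$ observe exactly both the resulting set and $M\setminus\{x\}$.

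In both cases $A$ does not depend on $\sigma$, only $Y$ contributes to gains after $A$, and $g=C_A(Y,\cdot)$ takes both signs. The set of unobserved points is connected. It therefore contains a zero $y$ of $g$ that is a limit of points $z$ with $g(z)>0$. Put $v=C_A(y,y)>0$.

For such $z$ near $y$, (1) gives $F(y\mid A)=0<F(y\mid A+z)$. By Lemma 1, $\check\alpha^*=1$.

Next, let $\Omega$ consist of $r$ noisy observations at $y$ and one at $z$. Those at $y$ gain nothing and leave $g$ unchanged. By (1), (2) and Lemma 1,
$$
\gamma^*\le\frac{F(z\mid A)}{F(\Omega\mid A)}=\frac{\sigma^2+C_A(z,z)-C_A(y,z)^2/(v+\sigma^2/r)}{\sigma^2+C_A(z,z)}.
$$
Letting $r\to\infty$ and $z\to y$ gives $\gamma^*\le\sigma^2/(\sigma^2+v)$. ∎

### C.4 Proof of Lemma 6

By Lemma 1, it suffices to treat designs $A$ without exact observations. Write $C=C_A$ and $H=H_A$.

*Step 1: consequences of submodularity.* Put $d_y=\sigma^2+C(y,y)$. The joint gain of observations at $y$ and $z$ is
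$$
\frac{d_zH(y,y)+d_yH(z,z)-2C(y,z)H(y,z)}{d_yd_z-C(y,z)^2}.
$$
By Lemma 1, it is at most $F(y\mid A)+F(z\mid A)$. Rearranging gives
$$
2C(y,z)H(y,z)\ge C(y,z)^2\big(F(y\mid A)+F(z\mid A)\big)\ge0. \tag{10}
$$

We deduce that $H(y,y)>0$ everywhere. The set where it vanishes is closed. It is also open: if $H(y,y)=0$, then $H(y,\cdot)=0$, and (10) gives $H(z,z)=0$ wherever $C(y,z)\ne0$, in particular near $y$.

If this set were all of $\mathcal X$, then $\mu$-almost every $Y$ would have $C(Y,\cdot)=0$ on a countable dense set, and hence $C(Y,Y)=0$. This is impossible, since finitely many noisy observations cannot determine a nonzero $Y$. By connectedness, the set is empty.

*Step 2: localizing at a zero.* Suppose that $p=C(x,\cdot)$ has a zero. Since $p(x)>0$, we can follow a path from $x$ to its first zero $y_0$. Terminal segments of this path give arbitrarily small compact connected sets $B\ni y_0$ on which $p$ takes arbitrarily small positive values.

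For $r\in\{1,2\}$ and $(y,z)$ near $(y_0,y_0)$, define
$$
\Delta_r(z)=\frac{\sigma^2}{r}+C(z,z),\qquad t_r(y,z)=\frac{C(y,z)}{\Delta_r(z)},
$$
$$
\lambda_r(y,z)=\frac{H(y,z)/C(y,z)-H(z,z)/\Delta_r(z)}{\log(1/t_r(y,z))}.
$$
At $(y_0,y_0)$ we have $0<t_1<t_2<1$ and
$$
\lambda_r=\frac{H(y_0,y_0)}{C(y_0,y_0)}\cdot\frac{1-t_r}{\log(1/t_r)}.
$$
The function $(1-t)/\log(1/t)=\int_0^1t^u\,du$ is strictly increasing, so $\lambda_1<\lambda_2$ at this point. By continuity, we can choose $B$ and constants $t_-,t_+,\ell_1,\ell_2$ such that on $B\times B$,
$$
0<t_-\le t_r\le t_+<1,\qquad \lambda_1\le\ell_1<\ell_2\le\lambda_2.
$$
Put $m=t_-\max_Bp>0$. Where $p(y)>0$, put $q(y)=H(x,y)/p(y)$.

*Step 3: a relation between $p$ and $q$.* We claim that for each $r\in\{1,2\}$ and each $y\in B$ with $0<p(y)<m$, some $z\in B$ satisfies
$$
p(y)=t_r(y,z)\,p(z),\qquad q(y)-q(z)=\lambda_r(y,z)\log\frac{p(z)}{p(y)}. \tag{11}
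$$

Add $r$ noisy observations at a variable point $z\in B$ to $A$. Denote the new quantities by $C'$ and $H'$, and write $t=t_r(y,z)$. By (1),
$$
C'(x,y)=p(y)-t\,p(z),
$$
$$
H'(x,y)=H(x,y)-t\,H(x,z)-\frac{p(z)}{\Delta_r(z)}\big(H(y,z)-t\,H(z,z)\big).
$$
The first expression is positive at $z=y$ and negative at a maximizer of $p$ on $B$. By (10) for the enlarged design, $C'(x,y)H'(x,y)\ge0$ for every $z$.

The sum $C'(x,y)+H'(x,y)$ therefore also changes sign on $B$, so it vanishes at some $z$. There both terms vanish, because their product is nonnegative. The equation $C'(x,y)=0$ is the first identity in (11). Dividing $H'(x,y)=0$ by $p(y)=t\,p(z)$ gives the second.

*Step 4: two incompatible growth rates.* Start from $y\in B$ with $0<p(y)<m$, and apply (11) repeatedly with a fixed $r$. Each step multiplies $p$ by at least $1/t_+$. After finitely many steps we reach the compact set $B\cap\{p\ge m\}$, on which $q$ and $\log p$ are bounded.

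Summing (11) along the chain for $r=1$, and separately along the chain for $r=2$, gives
$$
\ell_2\log\frac1{p(y)}-O(1)\ \le\ q(y)\ \le\ \ell_1\log\frac1{p(y)}+O(1),
$$
with constants independent of $y$. Since $\ell_1<\ell_2$, this fails as $p(y)\to0$.

So $p$ has no zero, and by connectedness it is positive on $\mathcal X$. ∎

### C.5 Proof of Theorem 2

Lemma 2 gives (a)⇒(b), and (b) immediately implies (c) and (d).

Each of (c) and (d) implies that $C_A(x,y)\ge0$ for all $A,x,y$. For (c), this is Lemma 6. For (d), it follows from Lemma 3, because $C_A(x,y)<0$ implies $C_A(x,x)>0$.

Finally, let $x,y$ be distinct points of a finite set $T$. Given exact observation of $T\setminus\{x,y\}$, their covariance matrix is the inverse of the corresponding $2\times2$ block of $K_T^{-1}$. Its off-diagonal entry is nonnegative, so $(K_T^{-1})_{xy}\le0$. This proves (a). ∎

### C.6 Proof of Corollary 1

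Suppose that the statement fails. Then there are $1/j$-dense sets $V_j$ and probability measures $\mu_j$ on $\mathcal X$ whose variance reductions are submodular on $V_j$. Along a subsequence, $\mu_j$ converges weakly to a probability measure $\mu$.

The value of a noisy list is jointly continuous in the list and the measure. Every finite configuration is a limit of configurations in $V_j$. Hence the variance reduction of $\mu$ is submodular, and condition (c) of Theorem 2 holds. But condition (d) fails by Theorem 1, a contradiction. ∎

## D Proofs from Section 4

### D.1 Proof of Corollary 2

Put $K(x,y)=\langle\varphi_x,\varphi_y\rangle$ and $h(s)=\langle b,\varphi_s\rangle$. Maximizing the quadratic gives
$$
f(S)=h_S^\top(K_S+\sigma^2I)^{-1}h_S.
$$
Under the isometry $\varphi_x\mapsto Z(x)$, the projection of $b$ onto the closed span of the atoms becomes a nonzero $Y\in\mathcal H$. The displayed expression is the variance reduction of this target, so Theorem 1 applies. ∎

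### D.2 Proof of Proposition 1

By Theorem 2, it suffices to decide when the kernel is attractive. After rescaling, $K(x,y)=\kappa(x-y)$ with $\kappa(0)=1$, and the spectral density is proportional to $(1+\xi^2)^{-\beta}$. Here $\beta-1/2>0$ is the smoothness.

Suppose that $\beta>1$. The spectral density has a finite first absolute moment, so $1-\kappa(u)=o(u)$ as $u\to0$. If $K$ were attractive, conditioning on a midpoint would give $\kappa(2u)\ge\kappa(u)^2$ for all small $u>0$. Iterating gives
$$
\kappa(u)\ge\kappa(u/2^n)^{2^n}\to1,
$$
contrary to strict positive definiteness.

Suppose that $\beta\le1$. Up to a constant, the squared norm in the reproducing kernel Hilbert space on $\mathbb R$ is $\int(1+\xi^2)^\beta|\hat\psi(\xi)|^2\,d\xi$. For $\beta=1$, this is $\int(\psi^2+\psi'^2)$. For $\beta<1$, we use the identity
$$
(1+\xi^2)^\beta=1+\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty(1-e^{-t\xi^2})\,e^{-t}\,t^{-1-\beta}\,dt.
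$$
It expresses the squared norm as
$$
\int\psi^2+\iint(\psi(x)-\psi(y))^2J(x-y)\,dx\,dy,
$$
where $J\ge0$ is a mixture of Gaussian densities. In both cases, replacing $\psi$ by $|\psi|$ does not increase the norm.

The least squared norm of a function taking the values $a$ on $T$ is $a^\top K_T^{-1}a$. Hence $|a|^\top K_T^{-1}|a|\le a^\top K_T^{-1}a$ for every $a$. Taking $a=e_x-e_y$ gives $(K_T^{-1})_{xy}\le0$, so $K$ is attractive. ∎
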